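# Dimension-Free Minimax Risk Inequalities for Location Parameters in Terms of Lévy Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A known distribution on a separable Banach space is translated by an unknown vector and observed $k$ times. The only assumption is that some ball of radius $r$ has probability at least $\lambda>0$. It is shown that the vector can then be located, at any fixed confidence level, to within $(1+O(1/k))\,r$. The implied constant does not depend on the distribution, the norm or the dimension, and the ball may be replaced by any bounded closed convex set. The order $1/k$ is best possible: in some normed spaces, $k$ observations are essentially no better than one at radius $(1+1/(2k))\,r$. It follows that any equivariant estimator, however small its probability of success, can be amplified to high confidence with an arbitrarily small loss of accuracy.

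## 1 Introduction

In the location problem with known noise, the statistician sees

$$X_i=\theta+Z_i,\qquad i=1,\dots,k,$$

where the $Z_i$ are independent with a given distribution $\mu$, and must name a point within a prescribed tolerance of $\theta$. If some ball of radius $r$ has $\mu$-measure $\lambda$, one observation achieves tolerance $r$ with probability $\lambda$. How much better can be guaranteed with several observations, if nothing else is assumed about $\mu$?

For example, each $X_i$ might be the output of an equivariant estimator, applied to a fresh batch of data, which is accurate once in a hundred runs. One would like to combine the runs into an estimate that is just as accurate ninety-nine times in a hundred.

Guarantees of this type go back to Hill and Tong [8] and Allaart [1], who studied classification among equally spaced translates on the real line. Allaart found the best bound on the minimax risk in terms of Lévy concentration for a single observation. For several observations he used the more restrictive tail concentration, and derived a sample size that suffices for any number of hypotheses. For Lévy concentration he settled the case of two hypotheses and two observations, where the second observation can be worthless. The present paper asks for such a sample size when the line is replaced by an arbitrary normed space and every translate is a hypothesis.

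On the line, a sufficient sample size is easy to find by means of the order. If $\mu([-r,r])\ge\lambda$, the sample quantile of level $\mu((-\infty,-r))+\lambda/2$ is within $r$ of $\theta$ with probability at least $1-2e^{-k\lambda^2/2}$. In a normed space the standard substitutes are the metric median of Nemirovski and Yudin [13], developed by Hsu and Sabato [11], and the geometric median, analysed by Minsker [12]. They require $\lambda>1/2$, and their guarantees enlarge the radius by a constant factor, which is $3$ for the basic rule in [11]. These methods do not use $\mu$, and without it some loss is unavoidable (Example 3.3).

Finite-sample theory for known noise has been developed on the line by Gupta, Lee, Price and Valiant [7] and by Compton and Valiant [3], and in Euclidean space, through smoothed Fisher information, by Gupta, Lee and Price [6]. The result with hypotheses closest to those used here is due to Diakonikolas, Karmalkar, Park and Tzamos [5]. They estimate a Euclidean shift from two samples, when the noise is the sum of a term having an atom and a term of bounded variance. For general norms, I know of no earlier dimension-free bound with a factor close to $1$, even for $\lambda=0.99$.

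Theorem 3.1 provides one. For every $0<\varepsilon\le1$ there is an estimator $T$ with

$$\Pr\big(\|T-\theta\|>(1+\varepsilon)r\big)\le 2\exp\Big(-\frac{c\,\lambda^2k\varepsilon}{\log^{11}(e/\lambda)}\Big)\qquad\text{for all }\theta,$$

where $c>0$ is an absolute constant. No density, moment or symmetry is needed, and the space need not have any type, cotype or smoothness.

Theorem 5.1 shows that the resulting rate $\varepsilon\asymp1/k$ is optimal. For each $k$ there is a model in which no estimator is within $(1+1/(2k))r$ of $\theta$ with guaranteed probability noticeably above $\lambda$. So the exact radius, which is attainable on the line, is not attainable in general, and any number of additional observations can be worthless.

Section 2 fixes notation and constructs a rough estimator. Section 3 states the risk inequality and reduces it to the existence of certain tests, which are built in Section 4. Section 5 contains the lower bounds.

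## 2 Notation and basic tools

Let $E$ be a real separable Banach space with closed unit ball $B$, and let $\mu$ be a Borel probability measure on $E$. The distance from $x$ to a set $K$ is $d(x,K)$, and $K_\varepsilon=\{x:d(x,K)\le\varepsilon\}$. The letter $C$ stands for absolute constants, whose values may change from line to line.

An *estimator* is a Borel map $T:E^k\to E$, which may depend on $\mu$. It is *equivariant* if $T(x_1+y,\dots,x_k+y)=T(x_1,\dots,x_k)+y$. In that case its error $T(X_1,\dots,X_k)-\theta$ equals $T(Z_1,\dots,Z_k)$.

**Definition 2.1** *For a Borel set $K\subset E$, the* Lévy concentration *of $\mu$ is $\sup_x\mu(x+K)$. The* minimax risk *is $1-C_k^*(\mu,K)$, where*

$$C_k^*(\mu,K)=\sup_T\ \inf_{\theta\in E}\ \Pr\big(T(X_1,\dots,X_k)-\theta\in K\big).$$

The estimators $X_1-x$ show that $C_k^*(\mu,K)$ is at least the Lévy concentration. If the sets $\theta_i+K$ are pairwise disjoint, an estimator gives a decision rule for the hypotheses $\theta=\theta_i$, however many there are. This is the link with the classification problem of [1] and [8].

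Two standard tail bounds will be used (see [9]). By Hoeffding's inequality, an average of $n$ independent $[0,1]$-valued variables exceeds its mean by $x$ or more with probability at most $e^{-2nx^2}$, and the same holds for deviations below the mean. By Chernoff's bound, a binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.

The first tool locates $\theta$ up to a constant factor. It is a tournament of the kind used in density estimation [4].

**Lemma 2.2** *Suppose that $r>0$, $\mu(rB)\ge\Lambda_0>0$ and $\mu(256rB)\ge\Lambda>0$. For $0<\alpha<1$ there is an equivariant estimator, based on at most*

$$C(\Lambda_0^{-1}+\Lambda^{-2})\log\frac{2}{\alpha\Lambda_0}$$

*observations, whose error has norm at most $5r$ with probability at least $1-\alpha$.*

**Proof:** By scaling, let $r=1$. Fix a sequence of norm-one linear functionals whose pointwise supremum is the norm. For each $\ell$ in this sequence, the pigeonhole principle gives a number $t_\ell$ with

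$$\mu\{|\ell-t_\ell|\le1\}\ge\Lambda/256 .$$

Call the first $n=\lceil\Lambda_0^{-1}\log(2/\alpha)\rceil$ observations *candidates*. With probability at least $1-\alpha/2$, one of them is within distance $1$ of $\theta$.

Candidates $i<j$ play a match if $\|X_j-X_i\|>4$. Let $\ell$ be the first functional with $\ell(X_j-X_i)>4$, and consider the fraction of $m$ further observations $X=\theta+Z$ which satisfy

$$\ell(X-X_i)\le t_\ell+2. \tag{1}$$

Candidate $i$ wins if this fraction is at least $\mu\{\ell\le t_\ell+1\}-\Lambda/512$. Otherwise $j$ wins. All matches use the same $m$ observations.

If $\|Z_i\|\le1$, then (1) holds whenever $\ell(Z)\le t_\ell+1$. If $\|Z_j\|\le1$, then $\ell(X-X_i)>\ell(Z)+3$, so (1) forces $\ell(Z)<t_\ell-1$. Take $m=\lceil C\Lambda^{-2}\log(2n/\alpha)\rceil$. By Hoeffding's inequality, given the candidates, a candidate within distance $1$ of $\theta$ loses any particular match with probability at most $\alpha/(2n)$.

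Hence, with probability at least $1-\alpha$, some candidate within distance $1$ of $\theta$ is undefeated. Every undefeated candidate is then within distance $4$ of that one. Output the first undefeated candidate, or $X_1$ if there is none. □

## 3 The risk inequality

**Theorem 3.1** *Let $K\subset B$ be closed and convex, and suppose that $\mu(x+K)\ge\lambda>0$ for some $x\in E$. Let $0<\varepsilon\le1$ and $0<\delta<1$. If*

$$k\ \ge\ C\,\frac{\log^{11}(e/\lambda)}{\lambda^2}\cdot\frac{\log(2/\delta)}{\varepsilon}, \tag{2}$$

*then there is an equivariant estimator $T$ with $\Pr(T-\theta\in K_\varepsilon)\ge1-\delta$. In particular, $C_k^*(\mu,K_\varepsilon)\ge1-\delta$.*

**Corollary 3.2** *Suppose that an equivariant estimator based on $n$ observations has error of norm at most $r>0$ with probability at least $\lambda$. If $k$ satisfies (2), then some equivariant estimator based on $nk$ observations has error of norm at most $(1+\varepsilon)r$ with probability at least $1-\delta$.*

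**Proof:** Apply the given estimator to $k$ disjoint batches. The errors are independent and have a common known distribution. Now use Theorem 3.1 with the norm $\|\cdot\|/r$ and its unit ball. □

**Example 3.3** Knowledge of $\mu$ is essential, even when $\lambda>1/2$. In the Euclidean plane, let the observations be uniform on the three midpoints of the sides of an equilateral triangle of side $2$. Each vertex is a possible value of $\theta$, with a noise distribution satisfying $\mu(B)=2/3$. Every point is at distance at least $2/\sqrt3$ from some vertex. So, whatever $k$ is, an estimator that does not know $\mu$ has error at least $2/\sqrt3$ with probability at least $1/3$ in one of the three models.

The estimator of Theorem 3.1 discards some observations and averages the rest. It does not try to keep only those whose noise lies in $K$. Instead, the proof shows that if averages of the retained observations tend to stay away from $K$, then more observations can safely be discarded.

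By translating $\mu$, assume from now until the end of Section 4 that $\mu(K)\ge\lambda$. Write $L=\log(e/\lambda)$. There is a radius $r$ with

$$1\le r\le(2L)^8,\qquad \Lambda^2\le4\mu(rB),\quad\text{where }\Lambda:=\mu(256rB). \tag{3}$$

To see this, put $\Lambda_j=\mu(256^jB)$, and let $J$ be the first index with $\Lambda_{J+1}^2\le4\Lambda_J$. For every $j<J$, induction gives $\lambda^{2^{-j}}\le\Lambda_j<1/4$. Hence $J$ is finite and $2^J\le2L$, so $r=256^J$ satisfies (3). Fix

$$a=15r,\qquad N=\lceil600r/\varepsilon\rceil .$$

For $z_1,\dots,z_n\in E$ define the *cost*

$$\kappa(z_1,\dots,z_n)=\inf\Big\{\sum_{t=1}^n d(z_t+w_{t-1}-w_t,\,K)\ :\ w_0,\dots,w_n\in aB\Big\}. \tag{4}$$

The empty sequence has cost $0$. One can think of $w_t$ as a bounded reserve, which is drawn on to move the points towards $K$. The cost is continuous and does not decrease when a term is appended. Since the $w_t$ telescope and $K$ is convex,

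$$d(z_1+\dots+z_n,\ nK)\le\kappa(z_1,\dots,z_n)+2a. \tag{5}$$

**Definition 3.4** *(i) A probability measure $\nu$ on $11B$ is* steady *if $\Pr(\kappa(\xi_1,\dots,\xi_N)\le24)\ge1/4$, where $\xi_1,\xi_2,\dots$ are independent with distribution $\nu$.*

*(ii) A Borel set $D\subset E$ is* rejectable with $n\ge1$ observations *if there is a Borel function $\varphi:E^n\to\{0,1\}$ such that*

$$\Pr\big(\varphi(Z_1-z,\dots,Z_n-z)=1\big)\ \begin{cases}\le1/3&\text{for every }z\in K,\\ \ge2/3&\text{for every }z\in D.\end{cases}$$

The test in (ii) can be applied to an observation $X=\theta+z$ without knowing $\theta$, because $Z_i-z=X_i-X$.

**Lemma 3.5** *If $\nu$ is steady and $n\ge N$, then*

$$\Pr\Big(\frac{\xi_1+\dots+\xi_n}{n}\notin K_\varepsilon\Big)\le e^{-n/(4N)} .$$

**Proof:** Cut $\xi_1,\xi_2,\dots$ into consecutive pieces, ending a piece as soon as its cost exceeds $24$ or its length reaches $N$. The pieces are independent and identically distributed. Each has length $N$ with probability at least $1/4$.

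Consider a piece, or an initial part of a piece, of length $l$. Without its last term it has cost at most $24$, and the last term is within distance $12$ of $K$. By (5), its sum is within distance $2a+36\le66r$ of $lK$.

Let $q=\lceil8n/N\rceil\le9n/N$. By Hoeffding's inequality, except with probability $e^{-q/32}\le e^{-n/(4N)}$, at least $q/8$ of the first $q$ pieces have length $N$. In that case these $q$ pieces cover the first $n$ terms, and

$$d(\xi_1+\dots+\xi_n,\ nK)\le66rq\le594rn/N\le\varepsilon n.\qquad\square$$

**Proposition 3.6** *There is a positive integer $A\le C\lambda^{-2}L^2$ with the following property. Let $S\subset11B$ be a Borel set with $\mu(S)\ge\lambda/2$, and suppose that $\nu=\mu(\,\cdot\mid S)$ is not steady. Then there are an integer $j\ge0$ and a Borel set $D$ with $\nu(D)\ge4^{-j}$ such that $D$ is rejectable with at most $2^{-j}AN$ observations.*

Section 4 is devoted to the proof of this proposition.

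**Proof of Theorem 3.1** *Choice of the tests.* For $0\le j\le\log_2(AN)$, let $\mathcal D_j$ be the class of sets that are rejectable with at most $2^{-j}AN$ observations, and let $\beta_j=4^{-j}\lambda/8$. Choose members of $\mathcal D_j$ one after another, for as long as the measure of their union can be increased by more than $\beta_j$. At most $1/\beta_j$ sets are chosen, and their union $U_j$ satisfies

$$\mu(D\setminus U_j)\le\beta_j\qquad\text{for all }D\in\mathcal D_j. \tag{6}$$

Fix a test for each chosen set. None of these choices depends on the data. The estimator uses three independent batches of observations.

*First batch.* Take $RAN$ observations, where $R=\lceil C\log(2/(\lambda\delta))\rceil$. Each chosen test of level $j$ can be run on $2^jR$ disjoint groups from this batch. Different tests may share observations. Say that the test *excludes* a point $z$ if more than half of its runs return $1$, and let $S_0$ be the random set of points that no test excludes.

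By Hoeffding's inequality, a test of level $j$ excludes a given point of $K$ with probability at most $\gamma_j=\exp(-2^jR/18)$. It fails to exclude a given point of its own set with probability at most $\gamma_j$. By Fubini's theorem,

$$\mathbb E\,\mu(K\setminus S_0)\le\sum_j\gamma_j/\beta_j,\qquad \mathbb E\,\mu(U_j\cap S_0)\le\gamma_j .$$

Markov's inequality now shows that

$$\mu(K\setminus S_0)\le\lambda/2\quad\text{and}\quad\mu(U_j\cap S_0)\le\beta_j\ \text{ for all }j, \tag{7}$$

except with probability at most

$$\Big(\frac2\lambda+1\Big)\sum_j\frac{\gamma_j}{\beta_j}\le\frac{24}{\lambda^2}\sum_{j\ge0}4^je^{-2^jR/18}\le\frac\delta4 .$$

*Second batch.* Apply Lemma 2.2 with radius $1$ and with both masses equal to $\lambda$. Using $C\lambda^{-2}\log(2/(\lambda\delta))$ observations, it gives an estimate $\theta+W$ with $\|W\|\le5$, except with probability $\delta/4$. Put $S=S_0\cap(W+6B)$. Whether a further observation $\theta+z$ has $z\in S$ can be decided from differences of observations.

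Suppose that (7) holds and $\|W\|\le5$. Then $K\cap S_0\subset S\subset11B$, so $\mu(S)\ge\lambda/2$. Let $\nu=\mu(\,\cdot\mid S)$. By (6) and (7), every $D\in\mathcal D_j$ satisfies

$$\nu(D)\le\frac{2\beta_j}{\lambda/2}<4^{-j}.$$

By Proposition 3.6, $\nu$ is steady.

*Third batch.* Let $n=\lceil4N\log(4/\delta)\rceil$ and take $\lceil4n/\lambda\rceil$ observations. Let $T$ be the average of the first $n$ of them whose noise lies in $S$. If there are fewer than $n$, let $T=X_1$. This estimator is equivariant.

Condition on first and second batches for which (7) holds and $\|W\|\le5$. By Chernoff's bound, there are fewer than $n$ retained observations with probability at most $e^{-n/4}\le\delta/4$. If the third batch were continued indefinitely, its noise vectors in $S$ would be independent with distribution $\nu$. By Lemma 3.5, the average of the first $n$ of them lies outside $K_\varepsilon$ with probability at most $\delta/4$.

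The total probability of failure is at most $\delta$. Since $A\le C\lambda^{-2}L^2$, $N\le CL^8/\varepsilon$ and $R\le CL\log(2/\delta)$, the three batches fit within (2). □

**Remark 3.7** The reserve in (4) was suggested by Rådström's cancellation law for convex sets [14] and by the use of catalysts in comparing random walks (see Aubrun and Nechita [2]). The cutting argument in Lemma 3.5 is in the manner of Hoffmann-Jørgensen [10].

## 4 Construction of the tests

Throughout this section, $S$ and $\nu$ are as in Proposition 3.6. The first step turns the failure of steadiness into a potential function on the reserves. A point of $K$ can be absorbed without raising the potential, whereas a point drawn from $\nu$ raises it on average.

**Lemma 4.1** *There are continuous functions $\psi:aB\to\mathbb R$ and $h:E\to\mathbb R$ such that*

$$g(w,z):=h(w+z)-\psi(w)$$

*has the following properties for every $w\in aB$:*

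*(i) $g(w,z)\le0$ for $z\in K$;*

*(ii) $|g(w,z)|\le1$ for $z\in11B$;*

*(iii) $g(w,z)\ge(\|z\|-4a-1)/12$ for all $z\in E$;*

*(iv) $\displaystyle\int\Big(g(w,z)-\frac{g(w,z)^2}{3}\Big)\,\nu(dz)\ge\frac1{2N}$.*

**Proof:** Let $\kappa_w$ be the infimum in (4) under the extra condition $w_0=w$. Put

$$\Phi_n(w)=\mathbb E\,e^{-\kappa_w(\xi_1,\dots,\xi_n)/12},\qquad \Phi=\sum_{n=0}^{N-1}2^{n/N}\Phi_n .$$

Then $\Phi_0=1$. Since $\nu$ is not steady, $\Phi_N\le\frac14+e^{-2}<\frac12$. Define

$$\psi=-\log\Phi,\qquad h(x)=\inf_{w'\in aB}\Big\{\psi(w')+\frac{d(x-w',K)}{12}\Big\}.$$

Since $\kappa_w$ is $1$-Lipschitz in $w$, the function $\psi$ is $\frac1{12}$-Lipschitz. So is $h$.

Taking $w'=w$ gives $12g(w,z)\le d(z,K)$, which proves (i) and the upper bound in (ii). The Lipschitz property of $\psi$ gives

$$12g(w,z)\ge\inf_{\|y\|\le2a}\{d(y+z,K)-\|y\|\}.$$

Since $d(y+z,K)\ge\big|\|y\|-\|z\|\big|-1$, this proves (iii) and the lower bound in (ii).

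For every $w'\in aB$,

$$\kappa_w(z,\xi_1,\dots,\xi_n)\le d(w+z-w',K)+\kappa_{w'}(\xi_1,\dots,\xi_n).$$

Consequently

$$e^{-h(w+z)}=\sup_{w'\in aB}e^{-d(w+z-w',K)/12}\,\Phi(w')\le\sum_{n=0}^{N-1}2^{n/N}\,\mathbb E\,e^{-\kappa_w(z,\xi_1,\dots,\xi_n)/12}.$$

The $\nu$-integral of the right side is

$$\sum_{n=0}^{N-1}2^{n/N}\Phi_{n+1}(w)=2^{-1/N}\big(\Phi(w)-1+2\Phi_N(w)\big)\le2^{-1/N}\Phi(w).$$

Thus $\int e^{-g(w,z)}\nu(dz)\le2^{-1/N}\le1-1/(2N)$. Now (iv) follows from (ii) and the inequality $e^{-x}\ge1-x+x^2/3$, valid for $|x|\le1$. □

The quadratic term in (iv) bounds the variance of $g$ in terms of its mean. This is why the sample size in (2) is of order $1/\varepsilon$ and not $1/\varepsilon^2$.

In the tests, the reserve $w$ will be the negative of the error of a rough estimator. Then $h(w+z)$ is observable, although $\psi(w)$ is not. The unobservable term cancels when the tested point is ranked against other observations.

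**Proof of Proposition 3.6** *Step 1: the set $D$.* Put $B_0=5rB$, so that $aB=3B_0$. By Lemma 2.2 and (3), there is an equivariant estimator based on

$$b\le C\Lambda^{-2}L$$

observations whose error lies in $B_0$ with probability at least $0.9$. Let $\omega$ be the distribution of the negative of this error, and define the weight

$$\sigma(w)=\big(2\omega(w+2B_0)-1\big)_+ .$$

Then $0\le\sigma\le1$, $\sigma\ge0.8$ on $B_0$, and $\sigma=0$ outside $aB$. In particular, $\int\sigma^2d\omega\ge1/2$. Set $g(w,z)=0$ for $w\notin aB$. For $z\in S$ let

$$m(z)=\int\sigma(w)^2g(w,z)\,\omega(dw),\qquad v(z)=\int\sigma(w)^2g(w,z)^2\,\omega(dw),\qquad F=m-\frac v4 .$$

By Lemma 4.1(iv),

$$\int F\,d\nu\ge\frac1{4N}+\frac1{12}\int v\,d\nu .$$

Let $s=\int F_+\,d\nu$. Then $\int|F|\,d\nu\le2s$, and

$$s\ge\frac1{4N},\qquad\int v\,d\nu\le12s,\qquad\int|m|\,d\nu\le5s. \tag{8}$$

Put $u_j=2^js/4$. Since

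$$s=\int_0^\infty\nu(F>x)\,dx\le\frac s4+\sum_{j\ge0}u_j\,\nu(F>u_j)\qquad\text{and}\qquad\sum_{j\ge0}u_j4^{-j}=\frac s2,$$

some $j\ge0$ has $\nu(F>u_j)\ge4^{-j}$. Fix such a $j$, and let $u=u_j$ and $D=\{z\in S:F(z)>u\}$. As $F\le1$,

$$\frac{2^j}{16N}\le u<1,\qquad s\le4u. \tag{9}$$

*Step 2: one round of the test.* Let

$$M=\lceil10^8\Lambda^2/\lambda^2\rceil,\qquad q=\lceil\Lambda^{-2}\rceil,\qquad p=\lceil C_0L/u\rceil .$$

Here $C_0\ge208$ is an absolute constant, chosen so large that

$$\gamma:=4e^{-pu/208}\le\min\Big\{\lambda^2,\frac1{10M}\Big\}.$$

A *round* uses $2pb+q$ noise vectors. From $2p$ groups of size $b$ it forms $w_1,\dots,w_p,w_1',\dots,w_p'$, which are independent with distribution $\omega$. The remaining vectors are called $Y_1,\dots,Y_q$. Define $\hat\sigma$ in the same way as $\sigma$, with $\omega$ replaced by the empirical distribution of $w_1',\dots,w_p'$. For $y\in E$ put

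$$V(y)=\frac1p\sum_{i=1}^p\hat\sigma(w_i)^2g(w_i,y).$$

Call the round *regular* if at least three quarters of the $w_i$, and at least three quarters of the $w_i'$, lie in $B_0$. By Hoeffding's inequality, a round is irregular with probability at most $2e^{-0.045p}\le\gamma$. In a regular round, $\hat\sigma\ge1/2$ on $B_0$ and $\hat\sigma=0$ outside $aB$.

The following four statements hold.

(a) $V(z)\le0$ for every $z\in K$.

(b) In a regular round, $V(y)>2$ whenever $\|y\|>256r$.

(c) $\Pr(V(z)\le u/2)\le\gamma$ for every $z\in D$.

(d) There is a number $t<1$ with $\Pr\big(t<V(Y_1)\le t+u/2\big)\ge\lambda/800$.

Statement (a) follows from Lemma 4.1(i). For (b), Lemma 4.1(iii) shows that all terms of $V(y)$ are nonnegative and that $V(y)\ge\frac34\cdot\frac14\cdot\frac{195}{12}>2$.

For (c) and (d), let $e_i=\hat\sigma(w_i)-\sigma(w_i)$ and $\Delta=p^{-1}\sum_ie_i^2$. Given $w_i$, the number $|e_i|$ is at most twice the deviation of an average of $p$ independent indicators from its mean. Hence $\mathbb Ee_i^2\le1/p$ and $\Pr(|e_i|>x)\le2e^{-px^2/2}$. Integrating the tail gives $\mathbb Ee^{pe_i^2/4}\le3$. By convexity,

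$$\mathbb E\Delta\le1/p,\qquad\mathbb E\,e^{p\Delta/4}\le3. \tag{10}$$

If $|g|\le1$, then $|(2\sigma e_i+e_i^2)g|\le\sigma^2g^2/12+13e_i^2$. So, for $y\in S$,

$$\Big|V(y)-\frac1p\sum_i\sigma(w_i)^2g(w_i,y)\Big|\le\frac1{12p}\sum_i\sigma(w_i)^2g(w_i,y)^2+13\Delta. \tag{11}$$

To prove (c), fix $z\in D$ and put $\zeta_i=\sigma(w_i)^2\big(g(w_i,z)-g(w_i,z)^2/12\big)$. These variables are independent and bounded in absolute value by $13/12$. Their mean is $F(z)+v(z)/6$, and their second moment is at most $1.2\,v(z)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\,e^{-\zeta_i/8}\le1-\frac{F(z)}8-\frac{v(z)}{48}+\frac{1.2\,v(z)}{64}\le e^{-u/8}.$$

Thus their average $\bar\zeta$ is at most $3u/4$ with probability at most $e^{-pu/32}$. By (10), $\Pr(13\Delta\ge u/4)\le3e^{-pu/208}$. Since $V(z)\ge\bar\zeta-13\Delta$ by (11), statement (c) follows.

To prove (d), let $\xi$ have distribution $\nu$ and be independent of the round. By (8)–(11) and $1/p\le u/208$,

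$$\mathbb E|V(\xi)|\le\int|m|\,d\nu+\Big(\frac1p\int v\,d\nu\Big)^{1/2}+\frac1{12}\int v\,d\nu+\frac{13}p\le25u .$$

So $|V(\xi)|<50u$ with probability at least $1/2$. Divide $(-50u,50u]$ into $200$ intervals of the form $(t,t+u/2]$. One of them contains $V(\xi)$ with probability at least $1/400$, and it has $t<1$ because $|V(\xi)|\le1$. Since $\mu\ge(\lambda/2)\nu$, statement (d) follows.

*Step 3: the test.* For $x\in\mathbb R$ let

$$U(x)=\frac1q\,\#\{l:V(Y_l)>x\}.$$

Given the $w_i$ and $w_i'$, this has mean $H=\mu\{y:V(y)>x\}$ and variance at most $1/(4q)$. If $x\le2$, then (b) shows that $1-H\le\Lambda$ in a regular round. As $\gamma\le\lambda^2\le\Lambda^2$,

$$\operatorname{Var}U(x)\le\frac1{4q}+\mathbb E(1-H)^2\le3\Lambda^2\qquad(x\le2). \tag{12}$$

By (d),

$$\mathbb EU(t)-\mathbb EU(t+u/2)\ge\lambda/800. \tag{13}$$

Perform $M$ independent rounds. By (12) and Chebyshev's inequality, the average of $U(t)$ over the rounds differs from its mean by $\lambda/1600$ or more with probability at most $1/10$. The same is true of $U(t+u/2)$.

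Consider the rule that rejects $z$ when the average of $U(t+V(z))$ over the rounds is less than the constant $\mathbb EU(t)-\lambda/1600$. If $z\in K$, then $U(t+V(z))\ge U(t)$ by (a), so $z$ is rejected with probability at most $1/10$. If $z\in D$, then by (c) we have $U(t+V(z))\le U(t+u/2)$ in all rounds, except with probability $M\gamma\le1/10$. By (13), $z$ is then rejected with probability at least $8/10$.

It remains to put this rule in the form required by Definition 3.4(ii). The number $U(t+V(z))$ is the fraction of indices $l$ with $V(Y_l)-V(z)>t$. In a regular round,

$$V(Y_l)-V(z)=\frac1p\sum_{i=1}^p\hat\sigma(w_i)^2\big(h(w_i+Y_l)-h(w_i+z)\big). \tag{14}$$

The right side depends only on the vectors $w_i-w'_{i'}$, $w_i+Y_l$ and $w_i+z$. By equivariance of the rough estimator, each of these is a Borel function of the differences between the noise vectors and $z$. Define the actual test by using the right side of (14) in every round. It differs from the rule above with probability at most $M\gamma\le1/10$, so both of its error probabilities are less than $1/3$.

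By (9), the number of observations used is

$$M(2pb+q)\le C\,\frac{\Lambda^2}{\lambda^2}\cdot\frac Lu\cdot\frac L{\Lambda^2}\le C\lambda^{-2}L^2\,2^{-j}N.\qquad\square$$

## 5 Sharpness

The next theorem shows that the enlargement of $K$ in Theorem 3.1 cannot be avoided, and that its order $1/k$ is correct.

**Theorem 5.1** *Let $k\ge2$, $0<\lambda<1$ and $\beta>0$. There are a finite-dimensional normed space and a finitely supported probability measure $\mu$ on it such that $\mu(B)=\lambda$ and*

$$C_k^*\Big(\mu,\big(1+\tfrac1{2k}\big)B\Big)\le\lambda+\beta .$$

**Corollary 5.2** *Let $0<\lambda<1-\delta<1$. Let $\rho_k$ be the infimum of the numbers $\rho$ such that $C_k^*(\mu,\rho B)\ge1-\delta$ for every separable Banach space and every $\mu$ with $\mu(B)\ge\lambda$. Then, for all sufficiently large $k$,*

$$\frac1{2k}\le\rho_k-1\le\frac{C\log^{11}(e/\lambda)\log(2/\delta)}{\lambda^2k}.$$

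**Proof:** Combine Theorem 3.1, for $K=B$, with Theorem 5.1, for $\beta<1-\delta-\lambda$. □

**Proof of Theorem 5.1** Put $\varepsilon=1/(2k)$, and say that an estimator *fails* if its error has norm greater than $1+\varepsilon$. The space will be a product of many copies of one block. The parameters are chosen in this order: first a small $\eta>0$, then a large integer $m$, and then a small $\pi\in(0,\eta]$.

*Step 1: one block.* Let $\mathcal I$ be the family of $k$-element subsets of $\{1,\dots,m\}$. For $x\in\mathbb R^m$ and $I\in\mathcal I$ write $x_I=k^{-1}\sum_{\alpha\in I}x_\alpha$. Give $E_0=\mathbb R^m\times\mathbb R^{\mathcal I}$ the norm

$$\|(x,t)\|=\max_{\alpha,I}\big\{|x_\alpha|,\ |t_I|,\ |t_I+x_I|\big\},$$

and denote its coordinate vectors by $e_\alpha$ and $f_I$. Define three distributions on $E_0$.

- Under $\nu_1$, $t=0$ and the $x_\alpha$ are independent, each equal to $-1$ with probability $\eta$ and to $1$ otherwise.
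- $\nu_2$ is uniform on the set $\Sigma$ of points of the unit ball with $x\in\{-1,1\}^m$ and $t\in\{0,1,-2/k\}^{\mathcal I}$.
- $\nu_3$ is obtained from $\nu_1$ by overwriting a uniformly chosen coordinate $x_\alpha$ with the value $3$.

Let

$$\mu_0=(1-\pi)\big((1-\eta)\nu_1+\eta\nu_2\big)+\pi\nu_3 .$$

This measure gives the unit ball mass $1-\pi$. The claim is that every equivariant estimator $T$ based on $k$ observations from $\mu_0$ satisfies

$$\Pr(T\text{ fails})\ge(1-\eta)^{3k}\pi. \tag{15}$$

If $T$ fails on some noise tuple in $\Sigma^k$, its failure probability is at least $(\eta(1-\eta)/|\Sigma|)^k$. This exceeds $\pi$ when $\pi$ is small. Assume therefore that $T$ never fails on $\Sigma^k$.

Let $O$ be the event that one $Z_i$ is drawn from $\nu_3$, with overwritten coordinate $\alpha^*$, while all the others are drawn from $\nu_1$ and have the value $1$ at $\alpha^*$. Then

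$$\Pr(O)=k\pi(1-\pi)^{k-1}(1-\eta)^{2k-2}.$$

On $O$, put $Y_i=Z_i-2e_{\alpha^*}\in\{-1,1\}^m\times\{0\}$, and write $Y=(Y_1,\dots,Y_k)$. Say that $i$ *owns* the coordinate $\alpha$ if $Y_i$ has the value $1$ there and all other $Y_l$ have the value $-1$. The coordinate $\alpha^*$ is always owned.

Given $O$, the coordinate $\alpha^*$ and its owner are uniform. The other $m-1$ columns of $Y$ are independent and identically distributed, and the $k$ owned column patterns all have the same probability $(1-\eta)\eta^{k-1}$. This has two consequences. First, given $O$ and $Y$, the coordinate $\alpha^*$ is uniform among the owned coordinates. Second, if $m$ is large, then with conditional probability at least $1-\eta$ given $O$, every $i$ owns at least a fraction $(1-\eta)/k$ of the owned coordinates.

Fix a value of $Y$ with the latter property, and write $T(Y)=(x,t)$. Then there is an index $i$ such that

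$$x_\alpha>-1+\varepsilon\quad\text{for every }\alpha\text{ owned by }i. \tag{16}$$

Suppose not. Choose for each $i$ an owned coordinate $\alpha_i$ with $x_{\alpha_i}\le-1+\varepsilon$, and let $I=\{\alpha_1,\dots,\alpha_k\}$. Then $x_I\le-1+\varepsilon$. Each $Y_i$ has average $-1+2/k$ over $I$, so both $Y_i+f_I$ and $Y_i-(2/k)f_I$ belong to $\Sigma$. Since $T$ is equivariant and does not fail on $\Sigma^k$,

$$t_I+1\le1+\varepsilon,\qquad t_I-\frac2k+x_I\ge-1-\varepsilon .$$

Together these give $3\varepsilon\ge2/k$, which is false. This proves (16).

On $O$ we have $T(Z_1,\dots,Z_k)=T(Y)+2e_{\alpha^*}$. So $T$ fails whenever $\alpha^*$ is owned by the index in (16). Hence

$$\Pr(T\text{ fails})\ge\Pr(O)\,\frac{(1-\eta)^2}{k}\ge(1-\eta)^{3k}\pi,$$

which is (15).

*Step 2: the product.* Let $E=E_0^n$, normed by the maximum of the norms of the blocks. Let $\mu=\mu_0^n$ with $\pi=1-\lambda^{1/n}$, where $n$ is large. Then $\mu(B)=\lambda$.

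The error of an equivariant estimator is $Z_1$ plus a function of the differences $Z_i-Z_1$. Given these differences, the blocks of $Z_1$ are independent, and the conditional distribution of each block depends only on the differences in that block. Since $(1+\varepsilon)B$ is a product set, the best conditional probability of success is the product of the best conditional probabilities in the blocks. These factors are independent, and by (15) each has mean at most $1-(1-\eta)^{3k}\pi$. So every equivariant estimator succeeds with probability at most

$$\big(1-(1-\eta)^{3k}\pi\big)^n .$$

As $n\to\infty$ this tends to $\lambda^{(1-\eta)^{3k}}$. It is therefore at most $\lambda+\beta$ if $\eta$ is small and $n$ is large.

*Step 3: arbitrary estimators.* This is the Hunt–Stein averaging argument. The support of $\mu$ is a finite subset of the lattice of points with coordinates in $k^{-1}\mathbb Z$. Let $\theta$ be uniform on the lattice points of a large cube. The error of an arbitrary estimator $T$ is

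$$Z_1+T\big(X_1,\ X_1+Z_2-Z_1,\ \dots,\ X_1+Z_k-Z_1\big)-X_1 .$$

As the cube grows, the total variation distance between the distributions of $(X_1,Z_1,\dots,Z_k)$ and $(\theta,Z_1,\dots,Z_k)$ tends to $0$. So $X_1$ may be replaced by a vector independent of the noise, with a vanishing effect on the probability of success. For each fixed value of that vector, the expression above is the error of an equivariant estimator. The bound of Step 2 therefore holds for $C_k^*$. □

The dependence of (2) on $\delta$, and on $\lambda$ apart from the logarithmic factor, is forced already on the line. The distribution below is a discrete version of the one in Example 5.4 of [1].

**Example 5.3** Let $E=\mathbb R$, $K=[-1,1]$, $0<\lambda\le1/2$ and

$$\mu(\{5j\})=\lambda\Big(\frac{1-\lambda}{1+\lambda}\Big)^{|j|},\qquad j\in\mathbb Z .$$

For $\varepsilon\le1$ the sets $K_\varepsilon$ and $5+K_\varepsilon$ are disjoint, so an estimator yields a test of $\theta=0$ against $\theta=5$. Let $P$ and $Q$ be the probability mass functions of the sample under these two hypotheses. Summing a geometric series gives $\sum\sqrt{PQ}=(1-\lambda^2)^{k/2}$. By the Cauchy–Schwarz inequality, $\sum\min(P,Q)\ge\frac12\big(\sum\sqrt{PQ}\big)^2$. Hence

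$$1-C_k^*(\mu,K_\varepsilon)\ge\tfrac14(1-\lambda^2)^k .$$

For $\delta\le1/8$, a risk of at most $\delta$ thus requires at least a constant times $\lambda^{-2}\log(1/\delta)$ observations.

**Remark 5.4** Theorem 5.1 and Example 5.3 show that (2) is sharp in each parameter separately, up to the power of $\log(e/\lambda)$. They do not show that the product of the three factors is needed, and the exact joint dependence remains open. No claim is made about computation, since the tests in Section 3 are selected by an existence argument.
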